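# A SECOND-MOMENT PROOF THAT STUBBORN LEARNING IS EPSILON-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the two-action Linear Reward-Reward automaton, which reinforces the chosen action even after a penalty. The environment is stationary, with penalty probabilities $c_1<c_2$. The parameters of the automaton satisfy $a,b>0$ and $a+b\le 1$. Christensen and Oommen used the theory of distributions to prove that, as $a\to1$ with $b>\delta(1-a)$ for a fixed $\delta>0$, the probability of converging to the better action tends to one, uniformly over initial probabilities bounded away from zero. We prove this theorem with one telescoping sum and the addition of variances. No functional equation, auxiliary function or martingale convergence theorem is needed. The proof gives an explicit error bound, shows that $(1-a)^2/b\to0$ suffices, and extends to any finite number of actions when the best one is unique.

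## I. INTRODUCTION

A learning automaton chooses actions at random and revises its action probabilities according to the responses of an environment. In the Linear Reward-Inaction ($L_{RI}$) scheme, a reward reinforces the chosen action and a penalty is ignored. In the "stubborn" Linear Reward-Reward ($L_{RR}$) scheme, a penalty also reinforces the chosen action, but by a smaller amount. Either machine can settle on the wrong action. The problem is to show that this is unlikely when learning is slow.

Christensen and Oommen [1, Theorem V] proved this for the $L_{RR}$ scheme. They establish regularity of the absorption probability and show that its functional equation becomes a differential equation in the sense of distributions. They then identify the limit by a compactness argument.

The classical method goes back to Norman [6] and was developed for learning automata by Lakshmivarahan and Thathachar [2]; see also [5]. It compares the absorption probability with suitably tuned exponential functions. Oyarzun and Ruf [7] give a general version, in which a nonlinear function of the process is shown to be a supermartingale. This is the simplest earlier approach known to us. For the $L_{RI}$ scheme, Lamberton, Pagès and Tarrès [3, Theorem 2] give another proof, which estimates the derivatives of a series of iterates of the transition operator.

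Our argument works with the action probability itself. Since this probability stays in $[0,1]$, its expected upward drift, summed over all time, is at most one. At each step, the variance of the noise is at most a small multiple of the drift. Hence the noise accumulated over **all time** has small variance, and it is unlikely to carry the process down to zero.

The rest of this section fixes the notation. Section II gives the proof and compares it with earlier work. Section III treats more than two actions.

### I.1 Fundamentals

At each time $n=0,1,2,\ldots$ the automaton chooses an action $\alpha(n)\in\{\alpha_1,\alpha_2\}$. Given the past, it chooses $\alpha_1$ with probability $x_n$. The initial value $x_0=x$ is fixed.

The environment answers with $\beta_n\in\{0,1\}$, where $1$ denotes a penalty. Given the past and the choice $\alpha(n)=\alpha_i$, a penalty has probability $c_i$. We assume $0\le c_1<c_2\le1$, so that $\alpha_1$ is the better action. We write $E_n$ for expectation conditional on the actions and responses before time $n$.

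### I.2 Learning Criteria

The probability of learning the better action is

$$f(x)=\Pr[x_n\to1].$$

The mean penalty at time $n$ is $M(n)=c_1x_n+c_2(1-x_n)$. A scheme is **ε-optimal** if, for each $\varepsilon>0$, its parameters can be chosen so that $\limsup_n E[M(n)]<c_1+\varepsilon$.

### I.3 Note on the Tools

Besides Fatou's lemma, the proof of the main theorem uses two elementary facts.

(A) A series of nonnegative random variables with summable expectations converges almost surely.

(B) Suppose that each $\xi_n$ is bounded, is determined by the history before time $n+1$, and satisfies $E_n[\xi_n]=0$. Then $E[(\sum_{n<N}\xi_n)^2]=\sum_{n<N}E[\xi_n^2]$. Indeed, $E[\xi_k\xi_n]=E[\xi_kE_n[\xi_n]]=0$ for $k<n$.

## II. THE LINEAR REWARD-REWARD SCHEME

### II.1 The Updating Rule

Let $a,b>0$ and $a+b\le1$. The $L_{RR}$ scheme multiplies the probability of the action that was **not** chosen by $a$ after a reward, and by $a+b$ after a penalty. The chosen action receives the remaining probability. The case $a+b=1$ is the $L_{RI}$ scheme.

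Put $\lambda=1-a$ and $\Delta_n=x_{n+1}-x_n$. The rule, which is equation (3) of [1], then reads

$$\Delta_n=\begin{cases}(\lambda-b\beta_n)(1-x_n)&\text{if }\alpha(n)=\alpha_1,\\ -(\lambda-b\beta_n)\,x_n&\text{if }\alpha(n)=\alpha_2.\end{cases}\tag{1}$$

We call $\lambda-b\beta_n$ the gain. It lies in $[0,\lambda]$, so $x_n$ stays in $[0,1]$. We also put

$$v_n=x_n(1-x_n),\qquad d=b(c_2-c_1)>0.$$

### II.2 Theoretical Properties of the Scheme

We first compute the moments of a single step.

**Theorem I**

The scheme (1) satisfies

$$E_n[\Delta_n]=d\,v_n,\qquad E_n[|\Delta_n|]\le2\lambda v_n,\qquad E_n[\Delta_n^2]\le\lambda^2v_n.\tag{2}$$

**Proof :**

The two cases of (1) have probabilities $x_n$ and $1-x_n$. Hence

$$E_n[\Delta_n]=v_n(\lambda-bc_1)-v_n(\lambda-bc_2)=d\,v_n.$$

Bounding the gain by $\lambda$ gives the two inequalities. For the last one, use $x_n(1-x_n)^2+(1-x_n)x_n^2=v_n$. •••

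Next we sum the drift.

**Theorem II**

The sequence $x_n$ converges almost surely to $0$ or to $1$, and

$$\sum_{n\ge0}E[v_n]\le\frac{1-x}{d}.\tag{3}$$

**Proof :**

By (2), for every $N$,

$$d\sum_{n<N}E[v_n]=E[x_N]-x\le1-x,\tag{4}$$

which gives (3). By (2), (3) and (A), both $\sum|\Delta_n|$ and $\sum v_n$ are almost surely finite. Thus $x_n$ converges and $x_n(1-x_n)\to0$. •••

The same sum (3) also bounds the total noise, and this gives the main result.

**Theorem III**

Let $c_1<c_2$, $a,b>0$ and $a+b\le1$. For every $x\in(0,1]$,

$$1-f(x)\le\frac{(1-a)^2}{b(c_2-c_1)}\cdot\frac{1-x}{x^2}.\tag{5}$$

Consequently, for fixed $c_1,c_2$ and $z\in(0,1)$, we have $f\to1$ uniformly on $[z,1]$ whenever $(1-a)^2/b\to0$. In particular, this holds as $a\to1$ and $b\to0$ with $b>\delta(1-a)$, for any fixed $\delta\in(0,1)$.

**Proof :**

Let $W_N=\sum_{n<N}(\Delta_n-E_n[\Delta_n])$ be the accumulated noise. A conditional variance is at most the conditional second moment, so (B), (2) and (3) give

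$$E[W_N^2]\le\sum_{n<N}E[\Delta_n^2]\le\lambda^2\sum_{n<N}E[v_n]\le\frac{\lambda^2(1-x)}{d}.$$

Since every drift term $E_n[\Delta_n]$ is nonnegative, $W_N\le x_N-x$. Hence $\liminf_N W_N^2\ge x^2$ on the event $\{x_N\to0\}$. By Theorem II, this event has probability $1-f(x)$. Fatou's lemma now yields

$$x^2\,(1-f(x))\le\liminf_N E[W_N^2]\le\frac{\lambda^2(1-x)}{d},$$

which is (5).

The remaining assertions follow because $(1-x)/x^2\le1/z^2$ on $[z,1]$, and because $b>\delta(1-a)$ implies $(1-a)^2/b<(1-a)/\delta$. •••

The last assertion of Theorem III is Theorem V of [1].

**Corollary III.1**

The two-action $L_{RR}$ scheme is ε-optimal from every initial probability $x>0$. The parameters can be chosen without knowing $c_1$ and $c_2$.

**Proof :**

By Theorem II and bounded convergence, $E[x_n]\to f(x)$. Hence, by (5),

$$\lim_nE[M(n)]-c_1=(c_2-c_1)(1-f(x))\le\frac{(1-a)^2}{b}\cdot\frac{1-x}{x^2}.$$

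The right side does not involve the environment. It tends to zero as $a\to1$ with $b>\delta(1-a)$. •••

### II.3 Remarks

(i) The ingredients have precedents. The drift formula and the convergence to $\{0,1\}$ appear in [1, Theorems I and II], and were reproved above. The telescoping sum (4) is a standard way to show that the limit lies in $\{0,1\}$; see [3, Proposition 2] and [7, Lemma 2.1], the latter crediting Norman.

Comparing accumulated noise with accumulated drift is also a familiar idea in stochastic approximation. For the $L_{RI}$ scheme with step sizes tending to zero, second-moment estimates are used in [3] and by Tarrès and Vandekerkhove [8], who exploit the fact that the noise variance is at most a multiple of $x_n(1-x_n)$. Mei *et al.* [4] compare drift and noise for gradient bandit algorithms. Oyarzun and Ruf [7, footnote 8] observe informally that small steps help because means add while standard deviations grow more slowly.

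Our contribution is the observation that, for constant parameters, (3) already makes the total noise variance small enough to prove the theorem. We do not know of an earlier proof of ε-optimality along these lines.

(ii) For comparison, the shortest form of the classical method that we know starts from Theorems I and II and needs the following further steps.

- Introduce the function $e^{-Ky}$ and tune its exponent to $K=d/\lambda^2$.
- Check the pointwise bound $|K\Delta_n|\le1$.
- Establish $e^{-t}\le1-t+t^2$ for $|t|\le1$.
- Deduce that $e^{-Kx_n}$ is a supermartingale, and pass to the limit.

The proof of Theorem III replaces this construction by a second use of (3). There is no function to guess, no constant to tune and no Taylor remainder to control. The classical construction does give the exponential estimate $1-f(x)\le e^{-Kx}$, which is sharper than (5) for fixed $x\in(0,1)$ and large $K$. That rate is not part of the theorem of [1].

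## III. MORE THAN TWO ACTIONS

In [1] the results are conjectured to hold for $R>2$ actions. Let $p_i(n)$ be the probability of choosing $\alpha_i$, and let $c_i$ be its penalty probability. The natural rule again multiplies each unchosen probability by $a$ after a reward and by $a+b$ after a penalty:

$$p_i(n+1)=p_i(n)+(\lambda-b\beta_n)\big(\mathbf 1_{\{\alpha(n)=\alpha_i\}}-p_i(n)\big).\tag{6}$$

Such rules can also be treated within the general framework of [7]. We record that our proof needs only one change.

**Theorem IV**

Let $a,b>0$, $a+b\le1$ and $g=\min_{j\ge2}(c_j-c_1)>0$. If $p_1(0)=x>0$, then the scheme (6) satisfies

$$1-\Pr[p_1(n)\to1]\le\frac{(1-a)^2}{bg}\cdot\frac{1-x}{x^2},$$

and it is ε-optimal.

**Proof :**

Put $x_n=p_1(n)$ and $d=bg$. Then (1) holds, with its second case covering every action other than $\alpha_1$. The two inequalities in (2) are unchanged, and

$$E_n[\Delta_n]=b\,x_n\sum_{j\ge2}p_j(n)(c_j-c_1)\ge d\,v_n.$$

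Thus the equality in (4) becomes "$\le$", and the proofs of Theorems II and III otherwise apply word for word. Finally, $M(n)=\sum_ic_ip_i(n)\le c_1+1-x_n$, and $E[1-x_n]\to1-\Pr[x_n\to1]$. The bound therefore gives ε-optimality. •••

## IV. CONCLUSIONS

In a stationary environment with a unique best action, the stubborn automaton is ε-optimal provided that this action starts with positive probability. The expected total drift of that probability is at most one, and the total variance of its noise is at most a small multiple of this drift. These two facts prove the main theorem of [1] with an explicit error bound, under the weaker condition $(1-a)^2/b\to0$, and for any finite number of actions.
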